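# Complexity of Successive Solutions Combination for the Axial Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two feasible solutions of the axial assignment problem can be combined optimally in linear time, and a natural heuristic for more solutions applies this operation successively. We ask how hard it is to determine what this heuristic can achieve when its results may be stored and reused. For costs written in binary, we prove that deciding whether it can reach a given cost is EXPTIME-complete already for three initial solutions. This holds even for the two-index problem, where optimal combination of any number of solutions takes polynomial time. We construct instances of encoding length ℓ on which three solutions generate an optimum only after $2^{\ell^{\Omega(1)}}$ rounds of combining all pairs. If a single current solution is repeatedly combined with the initial ones, whose number is part of the input, the problem is PSPACE-complete.

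**Keywords:** axial assignment problem; solutions combination; optimal recombination; cycle crossover; EXPTIME-completeness

**MSC:** 90C27; 90C59; 68Q17

## 1. Introduction

The three-index axial assignment problem has many applications in planning and is NP-hard [1,2]. Heuristics for it usually produce several feasible solutions. Afraimovich and Emelin proposed assembling a better solution from their fragments. They gave a linear algorithm for the optimal combination of two solutions [3] and proved that the optimal combination of four is NP-hard [5]. For three or more solutions they suggested combining pairs successively [4]. This works well in experiments, although it can miss the optimal combination.

The result of successive combination depends on which pairs are chosen. We therefore ask: *what is the complexity of deciding whether some strategy of successive combination reaches a given cost?* To our knowledge, this question has not been considered. Every solution produced consists of fragments of the initial ones, so one might expect the question to be no harder than optimal combination, whose decision version is in NP.

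In this work we prove that, with binary costs, it is EXPTIME-complete for three initial solutions (Theorem 4). It therefore has no polynomial algorithm, unconditionally. The number three is the least possible. The result holds even for the two-index assignment problem, on instances where an optimum can be assembled from the three solutions in polynomial time. We also show that exponentially many rounds may be necessary (Theorem 5). Strategies that keep a single current solution give a PSPACE-complete problem when the number of initial solutions is part of the input (Theorem 6).

The closest earlier result known to us is the NP-hardness theorem of [5]. In the two-index case, pair combination is the optimized form of the cycle crossover [6]. The complexity of a single optimal recombination is surveyed in [7]. PSPACE-completeness is known for transforming one perfect matching by flips of 4-cycles [8] and for predicting a run of the simplex method [9]. EXPTIME-complete generation problems are known in algebra [10], but there the operations are part of the input. Here the operation is fixed, and the input consists of a cost matrix and three permutations.

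Section 2 states the problem. Section 3 gives two reductions between combination problems. Section 4 contains the hardness proofs.

## 2. Successive Combination Problem

Let $I,J,K$ be disjoint sets of size $n$, and let integer costs $c_{ijk}$ be given in binary. A *feasible solution* is a set $x\subseteq I\times J\times K$ that contains every index exactly once. Its cost $C(x)$ is the sum of the costs of its triples. An *optimal combination* of solutions $x^1,\dots,x^m$ is a cheapest feasible solution contained in $x^1\cup\dots\cup x^m$.

For two solutions it is found as follows.

**Algorithm 1** [3]. *Computing $x*y$.*

- Step 1. Join two indices if they lie in a common triple of $x$ or of $y$, and find the connected components.
- Step 2. In each component take the triples of $x$ or the triples of $y$, whichever cost less. In case of a tie take those of $x$.

Define the *generations* by
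$$P_0=\{x^1,\dots,x^m\},\qquad P_{t+1}=P_t\cup\{x*y : x,y\in P_t\}.$$
Their union, the *closure*, consists of all solutions that some strategy can produce.

**Successive combination problem.** Given the costs, the solutions $x^1,\dots,x^m$ and an integer $\beta$, decide whether the closure contains a solution of cost at most $\beta$.

For $m=2$ the closure is $\{x^1,x^2,x^1*x^2,x^2*x^1\}$ up to the resolution of ties, and its least cost is $C(x^1*x^2)$.

An instance is *tie-free* if any two solutions in its closure have different costs on every component where they differ. All our hard instances are tie-free, so the tie rule plays no role in them.

The two-index problem is a special case. Let $K=\{i':i\in I\}$ be a copy of $I$, put $c_{ijk}=c_{ij}$, and represent a permutation $\pi$ by the triples $(i,\pi(i),i')$. The components of $\pi$ and $\pi'$, viewed as sets of rows, are the cycles of $\pi'^{-1}\pi$. Optimal combination of any number of permutations is a minimum-cost bipartite perfect matching problem and is solvable in polynomial time. From now on we work with permutations.

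## 3. Reductions between Combination Problems

### 3.1. From Words to Permutations

We use an intermediate operation, the partition crossover of [11] with a lexicographic objective. Let $G=(V,E)$ be a graph whose vertices, called *sites*, are linearly ordered. Each site $v$ has a finite ordered alphabet, and a *word* $x$ assigns a letter $x_v$ to every site.

The *blocks* of two words $x,y$ are the connected components of the subgraph induced by $\{v:x_v\ne y_v\}$. A block is *won* by the word with the smaller letter at the first site of the block. The word $x*y$ copies the winner on each block and keeps the common letters elsewhere. Thus
$$\text{on any two adjacent sites, } x*y \text{ agrees with } x \text{ or agrees with } y. \tag{1}$$
Let $o$ be the word that has the smallest letter at every site.

We need the following result of Reingold.

**Theorem 1** [12]. *Given $M$ and $D$ in unary, one can compute in polynomial time a sequence $j_1,\dots,j_L\in\{1,\dots,D\}$ with the following property. Let $s_1,\dots,s_D$ be permutations of a set of at most $M$ elements that satisfy $s_j^2=\mathrm{id}$ and generate a transitive group. Then, for every $u_0$, the walk $u_l=s_{j_l}(u_{l-1})$ visits all elements.*

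This is his universal traversal sequence for regular graphs, with loops allowed, in which each edge has the same label at both ends. The sequences for the sizes $1,\dots,M$ are concatenated.

**Theorem 2.** *Given $G$ and the alphabets, one can construct in polynomial time a nonnegative integer cost matrix and a polynomial-time map $\Phi$ from words to permutations such that:*

*(a) $\Phi(x)*\Phi(y)=\Phi(x*y)$, and no ties occur;*

*(b) $C(\Phi(x))=0$ if and only if $x=o$;*

*(c) for each row there is a site, or a pair of adjacent sites, whose letters determine the image of that row under $\Phi(x)$.*

**Proof of Theorem 2.** Let $F$ be the set of pairs (site, letter of that site), and regard words as subsets of $F$. Let $H$ be the graph on $F$ in which two pairs are adjacent when their sites are adjacent. For $U\subseteq F$ and an edge $e$ of $H$, let $\sigma_e^U$ exchange the ends of $e$ if $e\subseteq U$, and be the identity otherwise.

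Apply Theorem 1 with the edges of $H$ as labels, and append to the sequence its reversal. We obtain edges $e_1,\dots,e_L$ such that, for every $U$ and every $f_0\in U$, the *$U$-walk* $f_l=\sigma^U_{e_l}(f_{l-1})$ visits exactly the component of $f_0$ in $H[U]$ and ends at $f_0$.

The rows and the columns are both indexed by $V\cup(F\times\{0,\dots,L\})$. The permutation $\Phi(x)$ fixes $(f,l)$ for $f\notin x$, and maps
$$v\mapsto((v,x_v),0),\qquad (f,l-1)\mapsto(\sigma^x_{e_l}(f),l),\qquad ((v,x_v),L)\mapsto v$$
for $v\in V$, $f\in x$ and $1\le l\le L$. Property (c) follows.

List $F$ from the last site to the first, and within a site by increasing letter. Let the $r$-th element $f$ have weight $w(f)=(L+2)^r$, except that the smallest letter of each site has weight $0$. Assigning row $(f,l)$ to any column other than $(f,l)$ costs $w(f)$. All other costs are zero. Then $C(\Phi(x))=(L+1)\sum_{f\in x}w(f)$, which gives (b).

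To prove (a), put $\rho=\Phi(y)^{-1}\Phi(x)$ and take $f\in x\setminus y$.

- If $e_l=\{f,g\}$ with $g\in x\cap y$, then $\rho$ maps $(f,l-1)\mapsto(g,l-1)\mapsto(f,l)$. We call $(g,l-1)$ an *auxiliary row*.
- Otherwise $\rho$ maps $(f,l-1)$ to $(\sigma^{x\setminus y}_{e_l}(f),l)$.

The same holds for $\rho^{-1}$ with $x$ and $y$ exchanged. Hence each site $v$ with $x_v\neq y_v$ lies on a cycle of $\rho$ which, apart from auxiliary rows, is
$$v,\ (f_0,0),\dots,(f_L,L),\ (g_L,L),\dots,(g_0,0). \tag{2}$$
Here $(f_l)$ is the $(x\setminus y)$-walk from $(v,x_v)$, and $(g_l)$ is the $(y\setminus x)$-walk from $(v,y_v)$. These cycles contain all rows $(f,l)$ with $f\in x\triangle y$ and all auxiliary rows. On every other row $\Phi(x)$ and $\Phi(y)$ agree.

An auxiliary row costs the same in both permutations. So on the cycle (2) the cost of $\Phi(x)$ minus the cost of $\Phi(y)$ is $\sum_l w(f_l)-\sum_l w(g_l)$. Both walks visit exactly the sites of the block containing $v$. Let $u$ be the first site of this block, and suppose that $x_u<y_u$. Then some $g_l$ equals $(u,y_u)$, whose weight is positive and at least $L+2$ times every $w(f_l)$. The difference is therefore negative. Thus the winner of the block strictly wins the cycle (2).

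Finally, fix a row and the one or two sites that determine its image. They meet at most one block. If the row lies on the cycle (2), they meet the block of $v$, and $x*y$ agrees on them with its winner. If the row lies on no such cycle, then $\Phi(x*y)$ gives it the common image by (1). This proves (a). □

### 3.2. From Many Solutions to Three

**Theorem 3.** *From a tie-free two-index instance with nonnegative integer costs and solutions $\pi_1,\dots,\pi_m$, one can construct in polynomial time a tie-free two-index instance with nonnegative integer costs and three solutions such that:*

*(a) if the old closure contains a solution of cost $0$, so does the new closure;*

*(b) if the new generation $P_t$ contains a solution of cost $0$, so does the old generation $P_t$;*

*(c) if the old optimal combination has cost $0$, so does the new one.*

**Proof of Theorem 3.** We describe the new solutions as matchings, not necessarily perfect, in a graph $\Gamma$ with edge weights $\gamma$ and vertex penalties $p$. The cost of a matching is twice its weight plus the penalties of its uncovered vertices. Two matchings are combined by taking the cheaper one on each component of their symmetric difference.

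This is a special case of Algorithm 1. View a matching as an involution that fixes the uncovered vertices. Put $c_{vv}=p(v)$, put $c_{uv}=\gamma(uv)$ for edges $uv$, and set all other costs to $1$. An alternating path gives one cycle of the product of the two involutions, with the same cost difference. An alternating cycle gives two cycles, each with half the cost difference. So the two operations agree in the absence of ties.

*Construction.* Let $\mathcal B$ be the bipartite multigraph with an edge $(i,s)$ from $i$ to $\pi_s(i)$ for each row $i$ and each $s\le m$. Give this edge the weight
$$\gamma(i,s)=nm\,c_{i\pi_s(i)}+|\{r<s:\pi_r(i)=\pi_s(i)\}|.$$
The second term distinguishes parallel edges, and its sum over a matching is less than $nm$.

We obtain $\Gamma$ by the usual splitting of vertices. Replace every vertex of $\mathcal B$ by its own copy of the path
$$A_1A_1'B_1B_1'\;A_2A_2'B_2B_2'\;\cdots\;A_mA_m'B_mB_m'\;A_{m+1},$$
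called a *spine*, and attach a new vertex $Q_s$ to each $B_s$. For every edge $(i,s)$, join the vertex $Q_s$ of $i$ to the vertex $Q_s$ of $\pi_s(i)$. The edge $B_sQ_s$ of row $i$ has weight $\gamma(i,s)$, and all other edges have weight $0$. Let $\Lambda$ be one more than twice the total weight. Put $p(A_s)=(m+2-s)\Lambda$ and $p(Q_s)=2\Lambda$, and let all other penalties be $\Lambda$.

A perfect matching of $\Gamma$ uses exactly one edge $B_sQ_s$ at each spine, and this edge determines the matching on the spine. Consequently, perfect matchings of $\Gamma$ correspond bijectively to those of $\mathcal B$, and so do their alternating cycles. Each perfect matching projects to a permutation. If two projections lie in the old closure, then the matchings combine without ties, and their combination projects to the combination of the projections. Let $T_s$ be the perfect matching corresponding to the edges $(i,s)$, $i\in I$.

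Define the following matchings, identically at all spines.

- $U_s$, for $1\le s\le m+1$, consists of all edges between $Q$-vertices and the matching of each spine that misses only $A_s$.
- $H_\varepsilon$, for $\varepsilon\in\{0,1\}$, consists of $A_sA_s'$ and $B_sB_s'$ for $s\equiv\varepsilon\pmod 2$, and of $B_sQ_s$ for the other $s\le m$.
- $H_2$ consists of all edges $A_sA_s'$ and $B_sQ_s$.

The three initial solutions are $U_1,H_0,H_1$.

*The closure.* The vertices covered by any one of $H_0,H_1,H_2$ induce a forest in $\Gamma$. Hence its symmetric difference with any matching consists of paths. Also, a matching that covers both ends of an alternating path strictly wins that path. We obtain the following list, with no ties.

1. $H_0*H_1=H_2$. The components are the edges $A_sA_s'$ and the paths $B_s'B_sQ_s$, and on the latter it is cheaper to cover $Q_s$. Likewise $H_0*H_2=H_1*H_2=H_2$.
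2. $U_r*U_s=U_{\max(r,s)}$, since $p(A_s)$ decreases with $s$.
3. Against an $H$-matching, $U_s$ can lose only paths that end at a vertex $A_s$. For $s\le m$ and $\varepsilon\in\{0,1\}$ with $s\equiv\varepsilon$, these paths are $A_sA_s'B_sB_s'A_{s+1}$, so $U_s*H_\varepsilon=U_{s+1}$. For $s\le m$ and $H_2$, they are $A_sA_s'B_sQ_sQ_sB_sA_s'A_s$, running between two spines, so $U_s*H_2=T_s$. In the remaining cases $A_s$ is uncovered by both matchings, and the result is $U_s$.
4. A perfect matching $M$ satisfies $M*H_\varepsilon=M$ for $\varepsilon=0,1,2$, and $M*U_s=M$. For the last equality, note that every cycle of $\Gamma$ contains an edge $B_rQ_r$. If such an edge lies in $M\triangle U_s$, its component continues along the spine and ends at $A_s$. So all components are paths.

Thus the new closure consists of the $H$-matchings, the $U$-matchings and the closure of $T_1,\dots,T_m$, and it is tie-free. By induction, each perfect matching in the new $P_t$ projects into the old $P_t$. Only perfect matchings can have cost $0$, so (b) holds.

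Every old solution $\pi$ in the closure is the projection of a generated perfect matching $M$. If $C(\pi)=0$, then $\pi*\pi_s=\pi$ for all $s$. Combining $M$ with $T_1,\dots,T_m$ in turn therefore keeps the projection and replaces each edge of $\mathcal B$ by its first parallel copy. The resulting cost is $0$, which proves (a). Finally, $U_1\cup H_0\cup H_1$ contains every edge of $\Gamma$, which gives (c). □

## 4. Successive Combination EXPTIME-Completeness

We reduce from a succinct form of the generability problem of Jones and Laaser [13]. An instance consists of a string $s\in\{0,1\}^k$, $k\ge2$, and a circuit computing a symmetric function $f:\{0,1\}^k\times\{0,1\}^k\to\{0,1\}^k$. Put
$$S_0=\{s\},\qquad S_{t+1}=S_t\cup\{f(a,b):a,b\in S_t\}.$$
These sets stabilize by $t=2^k$. The question is whether some $S_t$ contains an *accepting* string, that is, a string with first bit $1$.

**Lemma 1.** *This problem is EXPTIME-hard.*

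**Proof of Lemma 1.** We use the standard tableau argument. Take a deterministic machine running for at most $2^h$ steps, with $h$ polynomial in the input length, on a cyclic tape of length $2^{h+2}$. Let $\alpha_{t,i}$ be the symbol in cell $i$ at time $t$, including the head state if the head is there. Then $\alpha_{t+1,i}=\delta(\alpha_{t,i-1},\alpha_{t,i},\alpha_{t,i+1})$ for a fixed function $\delta$.

Strings encode statements $[t,i,\alpha]$ and $[t,i,\alpha\alpha']$ about one or two consecutive cells. The first bit marks the statements containing the accepting state. Let $s=[0,0,\alpha_{0,0}]$ and define, symmetrically,
$$\begin{aligned}
f([0,i,\alpha],[0,i,\alpha])&=[0,i+1,\alpha_{0,i+1}],\\
f([t,i,\alpha],[t,i+1,\alpha'])&=[t,i,\alpha\alpha'],\\
f([t,i-1,\alpha\alpha'],[t,i+1,\alpha''])&=[t+1,i,\delta(\alpha,\alpha',\alpha'')]\quad(t<2^h).
\end{aligned}$$
Let $f=s$ on all other pairs. Exactly the true statements with $t\le2^h$ are generated. □

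### 4.1. Construction of the Words

We build words that hold two strings in registers $X,Y$, compute $f$ into a register $Z$, and copy the result back. Intermediate values are erased in reverse order, as in [14]. Combination always lowers the cost, so a counter pays for each repetition of this process.

**Data sites.** Each data site has two *inputs*, possibly equal, and is adjacent to them. Its letter is either $\bot$ (the site is *absent*) or a pair of bits (the site is *present*). The *value* of a pair is its NAND. The data sites are:

- the *bits* $X_i,Y_i,Z_i$, $1\le i\le k$, of the three registers;
- for each register $U$ and $i<j$, a *seal* $U_{ij}$ with inputs $U_i,U_j$;
- the *gates* of a NAND circuit with inputs $X_i,Y_i$ and $k$ distinct output gates, which computes the bitwise negation of $f$;
- sites $N_1,\dots,N_k$.

Both inputs of $Z_i$ are the $i$-th output gate. Both inputs of $N_i$ are $Z_i$. Both inputs of $X_i$ and of $Y_i$ are $N_i$. A register is *full* if all its bits are present, and it then *holds* the string of their values. It is *sealed* if all its seals are present as well.

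**States.** Each state has a *support*, which is the set of data sites present in that state. The support of $q_0$ consists of the bits and seals of $X$ and $Y$. The transitions $q_0\to q_1\to\dots\to q_T$ *write* sites into the support or *erase* them, as follows.

1. Write, one per transition, the gates in topological order, then the bits of $Z$, then its seals.
2. Erase the gates in reverse order, one per transition.
3. Erase all bits and seals of $X$ and $Y$ in one transition.
4. Write, one per transition, the sites $N_i$, then the bits of $X$ and $Y$, then their seals.
5. Erase the sites $N_i$, one per transition.
6. Erase all bits and seals of $Z$ in one transition.

The state $q_T$ has the same support as $q_0$. Add states $r_1,\dots,r_{k+1}$ with this support, the transitions $q_T\to r_i\to q_0$, and an idle transition $q_0\to q_T$. The following facts are read off from the list.

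- **(S1)** If a seal is present, its register is full.
- **(S2)** If $Z$ has a present bit but is not sealed, then $X,Y$ are sealed and all gates are present. If $X$ or $Y$ has a present bit but is not sealed, then $Z$ is sealed and all $N_i$ are present.
- **(S3)** When a site is written, its inputs are present and all sites having it as an input are absent.
- **(S4)** After any transition, at most three present data sites are adjacent to the sites just written or erased.

**Control sites.** The *clock* $\tau$ has the states as letters, ordered by $q_T<\dots<q_0<r_1<\dots<r_{k+1}$. The *counter sites* $b_1,\dots,b_{k+1}$ have letters $0<1$ and represent the number $\sum_i2^{i-1}b_i$.

Each data site, counter site and state $u$ has a *flag*. The flag is adjacent to $\tau$, and also to $u$ if $u$ is a site. In state $q$ the flag should carry the following letter $\varphi_u(q)$.

- For a data site $u$, it is $1$ if $u$ is in the support of $q$, and $0$ otherwise.
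- For a state $u$, it is $1$ if $u=q$, and $0$ otherwise.
- For $u=b_j$, it is $i$ if $q=r_i$ and $j\le i$, and $0$ otherwise.

All sites defined so far are *machine sites*. At each $X_i$ we order $00<11$, and at each $Y_i$ we order $11<00$. At $X_1$ the letter $00$ is the smallest. Every other machine site receives an additional smallest letter $\star$. Orders not specified are arbitrary.

**Templates.** The *region* of a transition $q\to q'$ consists of $\tau$, the flags with $\varphi_u(q)\ne\varphi_u(q')$, the data sites written or erased, and, if $q'=r_i$, the sites $b_1,\dots,b_i$. It induces a connected graph.

Take a transition $q\to q'$ and any choice of bit pairs at the sites described in (S4). They define a *template* $d$, whose region $R_d$ is that of the transition, as follows.

- The clock is $q'$, the flags are $\varphi_u(q')$, and the data sites outside the support of $q'$ are absent.
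- The sites described in (S4) carry the chosen pairs. A written site carries the pair of values of its inputs. The other present sites carry $00$.
- The counter site $b_i$ carries $0$ if $r_i\in\{q,q'\}$, and $1$ otherwise.

There are at most $64$ templates per transition. One more template $\omega$ has the smallest letter at every machine site. Its region $R_\omega$ consists of all machine sites except $X_1$, and it is connected through the flags and the clock.

**Guards.** Each template $d$, including $\omega$, has a *guard* site $p_d$ with letters $0<1$. It is adjacent to all other guards and to all machine sites outside $R_d$. The template $d$ carries $1$ at $p_d$ and $0$ at the other guards.

The sites are ordered as follows: the guards; $b_{k+1},\dots,b_1$; $\tau$; $X_1,\dots,X_k$; $Y_1,\dots,Y_k$; all the rest.

**Initial words.** A word is *regular* if its guards are $0$, it contains no $\star$, and:

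- each flag equals $\varphi_u(q)$, where $q$ is the letter of the clock;
- a data site is present exactly when its flag is $1$;
- whenever a data site and one of its inputs are both present, the corresponding coordinate of its pair equals the value of that input.

Each of these conditions concerns one site or two adjacent sites. Let $\langle a,b,\nu\rangle$ be the regular word in state $q_0$ with counter $\nu$ in which $X$ holds $a$ and $Y$ holds $b$, using the letters $00$ and $11$ on the bits. Put $\nu_0=2^{k+1}-1$. The initial words are $\langle s,s,\nu_0\rangle$ and all the templates. The construction takes polynomial time.

### 4.2. Analysis of the Construction

Let $x$ be regular and let $d$ be a template. Every machine site outside $R_d$ at which they differ is adjacent to $p_d$, and $x$ wins the block of $p_d$. Hence
$$x*d \text{ differs from } x \text{ only on blocks contained in } R_d. \tag{3}$$
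Moreover, $x$ differs from $\omega$ on all of $R_\omega$, and the only machine site adjacent to $p_\omega$ is $X_1$. Therefore
$$x*\omega=o \text{ if } x \text{ carries } 00 \text{ at } X_1,\qquad x*\omega=x \text{ otherwise.} \tag{4}$$

**Lemma 2.** *If some $S_t$ contains an accepting string, then the closure of the initial words contains $o$.*

**Proof of Lemma 2.** Let $x$ be regular and in state $q$, and consider a transition $q\to q'$. If $q'=r_i$, assume that $b_i$ is the lowest nonzero counter site. If $q=r_i$, assume that $b_1=\dots=b_{i-1}=1$ and $b_i=0$, as is the case after the preceding transition.

Choose the template $d$ of this transition that agrees with $x$ at the sites described in (S4). Then $x$ and $d$ differ throughout $R_d$ and agree at all its outside neighbors. So $R_d$ is a block. Its first site is $b_i$ if $q'=r_i$, and $\tau$ otherwise. In both cases $d$ wins. By (3), $x*d$ is $x$ with the transition performed.

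Thus, for $\nu\ge1$, combinations with templates lead from $\langle a,b,\nu\rangle$ to
$$\langle f(a,b),f(a,b),\nu-1\rangle. \tag{5}$$
Using the idle transition, they also lead to $\langle a,b,\nu-1\rangle$.

Now let $a>b$ lexicographically, and compare $\langle a,a,\nu\rangle$ with $\langle b,b,\nu\rangle$. Any two differing bits of a register are joined by a differing seal, and every differing seal is adjacent to a differing bit. So there are exactly two blocks, one in $X$ and one in $Y$. By the opposite orders on these registers,
$$\langle a,a,\nu\rangle*\langle b,b,\nu\rangle=\langle a,b,\nu\rangle.$$
Since $f$ is symmetric, induction shows that $\langle a,a,\nu_0-t\rangle$ is generated for all $a\in S_t$ and $t\le2^k$. For an accepting $a$, (4) then gives $o$. □

**Lemma 3.** *If $o$ belongs to the generation $P_{t+1}$ of the initial words, then $S_t$ contains an accepting string.*

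**Proof of Lemma 3.** Call a regular word *$t$-valid* if each of its full registers holds a string of $S_t$. By (S2), a regular word is $(t+1)$-valid as soon as each of its *sealed* registers holds a string of $S_t$. We show by induction that every word of $P_t$ is $t$-valid, a template, or $o$. A combination with $o$ gives $o$, and a combination of a regular word with $\omega$ is covered by (4). Three cases remain.

*1. Two $t$-valid words $x,y$.* By (1), $z=x*y$ is regular. It has the state of one parent, say $x$. Let $U$ be sealed in $z$, and hence in $x$. Suppose that the value of some bit $U_i$ differs between $z$ and $x$. Then every seal adjacent to $U_i$ differs between $z$ and $x$, so $z$ inherits all these seals from $y$. By (S1), $U$ is full in $y$. These seals record the values of all bits of $U$, so $U$ holds the same string in $z$ as in $y$.

Thus every sealed register of $z$ holds a string of $S_t$, and $z$ is $(t+1)$-valid.

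*2. A $t$-valid word $x$ and a template $d\ne\omega$.* By (S3), $d$ satisfies the regularity conditions on every edge that meets $R_d$. By (1) and (3), $z=x*d$ is regular.

Suppose that a present bit of a register $U$ has different letters in $z$ and $x$. Then this bit is the site written by $d$, and it lies in a block won by $d$. So $z$ agrees with $d$ on all its neighbors. These include seals of $U$, which are absent by (S3). Hence $U$ is not sealed in $z$.

It follows that every sealed register of $z$ is full in $x$ and holds the same string there. Again $z$ is $(t+1)$-valid.

*3. Two distinct templates $d,d'$.* We show that they have a single block, so that $d*d'\in\{d,d'\}$. One block $A$ contains $p_d$, $p_{d'}$ and all differing sites outside $R_d\cap R_{d'}$. It remains to consider the sites in $R_d\cap R_{d'}$.

- If $d'=\omega$, the templates differ throughout $R_\omega$. This set is connected and not contained in $R_d$, so it lies in $A$.
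- If $d,d'$ belong to the same transition, they can differ within the region only at the written site. In that case they also differ at one of its inputs, which lies in $A$.
- If they belong to different transitions with the same target state, then $R_d\cap R_{d'}$ contains only the clock and flags. The templates agree there.
- If the target states differ, then so do the letters at $\tau$ and at the flags of both targets. These two flags could both lie in $R_d\cap R_{d'}$ only if the transitions were reverses of each other, and no such pair exists. So $A$ contains $\tau$, and hence every differing flag. A data site in $R_d\cap R_{d'}$ is written by one transition and erased by the other, so its flag differs. A counter site lies in $R_d\cap R_{d'}$ only when the targets are distinct states $r_i,r_{i'}$, and then its flag carries $i$ and $i'$ respectively. All differing sites therefore lie in $A$.

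This completes the induction. It also shows that $o$ can first appear only through (4). So if $o\in P_{t+1}$, some $t$-valid word has value $1$ at $X_1$. Either $X$ is sealed in this word, or, by (S2), $Z$ is sealed and $Z_1$ has value $1$. In both cases $S_t$ contains an accepting string. □

### 4.3. Complexity Results

**Theorem 4.** *The successive combination problem with binary costs is EXPTIME-complete for $m=3$. It is EXPTIME-hard even for tie-free two-index instances with nonnegative costs and $\beta=0$ whose optimal combination has cost $0$.*

**Proof of Theorem 4.** There are $(n!)^2$ feasible solutions, so the closure can be computed in exponential time.

For hardness, apply Theorem 2 to the initial words of Section 4.1. We obtain a tie-free two-index instance. By Lemmas 2 and 3, its closure contains a solution of cost $0$ exactly when some $S_t$ contains an accepting string.

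Its optimal combination has cost $0$ in either case. By Theorem 2(b,c), it suffices to check that on each site, and on each pair of adjacent sites, some initial word agrees with $o$. The template $\omega$ does so unless $p_\omega$ is involved. On the guards, $\langle s,s,\nu_0\rangle$ does so. On $\{p_\omega,X_1\}$, a template that writes $00$ at $X_1$ does so.

Theorem 3 now reduces the number of solutions to three, and Lemma 1 completes the proof. □

By the time hierarchy theorem [15], P ≠ EXPTIME. Hence no polynomial algorithm decides whether successive combination of three permutations can attain their optimal combination. Since the reduction separates cost $0$ from positive cost, no polynomial algorithm approximates the best attainable cost within any factor.

**Theorem 5.** *There are a constant $\varepsilon>0$ and infinitely many tie-free two-index instances with three initial solutions and binary costs with the following property. The closure contains an optimal assignment, but no generation $P_t$ with $t\le 2^{\ell^\varepsilon}$ does, where $\ell$ is the encoding length of the instance.*

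**Proof of Theorem 5.** Read strings as binary numbers. Take $s=0$ and $f(a,b)=\min\{\max(a,b)+1,\,2^k-1\}$. An accepting string first appears in $S_t$ at $t=2^{k-1}$. By Lemmas 2 and 3 and Theorems 2 and 3, the resulting closure contains a solution of cost $0$, but $P_t$ contains none for $t\le2^{k-1}$. The length $\ell$ is polynomial in $k$. □

A *chain strategy* starts with $x=x^1$ and repeatedly replaces $x$ by $x*x^j$ for some $j$. An initial solution may be used any number of times.

**Theorem 6.** *With binary costs and $m$ part of the input, deciding whether a chain strategy reaches cost at most $\beta$ is PSPACE-complete, even for tie-free two-index instances.*

**Proof of Theorem 6.** The chain can be guessed step by step in polynomial space, so membership follows from Savitch's theorem [15].

For hardness, let strings encode the configurations of a deterministic polynomial-space machine, with the first bit marking acceptance. Let $s$ be the initial configuration. Let $f(a,a)$ be the successor of $a$, or $a$ itself if there is none, and put $f(a,b)=s$ for $a\ne b$. The union of the sets $S_t$ is the set of configurations of the run.

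Take $x^1=\Phi(\langle s,s,\nu_0\rangle)$, let the other solutions be the images of the templates, and put $\beta=0$. If the machine accepts, then (5) and (4) give a chain that reaches cost $0$. If it does not, then by Lemma 3 the entire closure contains no solution of cost $0$. □

## 5. Conclusions

Successive combination replaces an NP-hard problem by a sequence of linear-time steps. We have shown that, with binary costs, determining what these steps can achieve is EXPTIME-complete from three initial solutions on. This remains true in the two-index case, where optimal combination is polynomial. For chain strategies with an arbitrary number of initial solutions, the problem is PSPACE-complete.

Our constructions use exponentially large costs, and Theorem 5 cannot hold without them. In a tie-free instance with nonnegative integer costs, every new solution is strictly cheaper than both its parents. So the number of generations that add a new solution is at most the largest initial cost. The exact complexity for polynomially bounded costs remains open, as does the complexity of chain strategies for fixed $m\ge3$.
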